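# Sharp limits of preconditioned GAOR methods for positive definite block systems arising from weighted linear least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Comparison theorems for preconditioned GAOR methods assume sign conditions that the normal equations of a weighted least squares problem need not satisfy. We determine how far convergence survives under positive definiteness alone. Consider a preconditioner that copies a fixed set of off-diagonal entries, with reversed signs, into the identity. For all sufficiently large orders, the method converges for all small relaxation parameters on every positive definite matrix with unit diagonal if and only if this set is a disjoint union of Dynkin and extended Dynkin graphs, or a full column or row with at most one transposed entry. The second preconditioner of Miao, Wang and Wang has the pattern of a ladder and fails this test. For unit diagonal, it still gives convergence for small parameters if the largest eigenvalue is at most an explicit constant $\Lambda_*\approx3.17$, or if all off-diagonal entries have modulus at most $2/3$. Both constants are optimal: just beyond either one, in large orders, the preconditioned method can diverge for all real relaxation parameters.

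**Keywords** Preconditioner, GAOR method, weighted linear least squares problem, positive stability, Dynkin graph.

**MSC(2010)** 65F10, 65F08, 05C50.

## 1. Introduction

This paper is concerned with the block linear system

$$Hy=f,\qquad H=\begin{bmatrix}I_p-B&U\\ L&I_q-C\end{bmatrix}=(h_{ij}),\qquad p+q=n,\tag{1.1}$$

for symmetric positive definite $H$. Such a system is formed by the normal equations of the weighted linear least squares problem

$$\min_w\,(Aw-b)^TW^{-1}(Aw-b),$$

where $A$ has full column rank, $W$ is positive definite and $H=A^TW^{-1}A$. Every positive definite $H$ arises in this way. After the columns of $A$ are normalized, $H$ belongs to the set $\mathcal C_n$ of real symmetric positive definite matrices with unit diagonal.

For a matrix $X$ partitioned like $H$, let $X^\flat$ keep the $(2,1)$ block of $X$ and be zero elsewhere. The generalized AOR (GAOR) method of Yuan and Jin [14], with real parameters $\omega\ne0$ and $\gamma$, has the iteration matrix

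$$L_{\omega\gamma}=I-\omega(I+\gamma H^\flat)^{-1}H=I-\omega(I-\gamma H^\flat)H.\tag{1.2}$$

Applied to $PHy=Pf$, it becomes the preconditioned GAOR method, with iteration matrix

$$\widehat L_{\omega\gamma}=I-\omega Z_\gamma,\qquad Z_\gamma=\big(I-\gamma(PH)^\flat\big)PH.\tag{1.3}$$

Building on [4, 9, 12, 15, 16], Miao, Wang and Wang [5] introduced two preconditioners $\widehat P_1$ and $\widehat P_2$. Their theorems state that $\rho(L_{\omega\gamma})<1$ implies $\rho(\widehat L_{\omega\gamma})<\rho(L_{\omega\gamma})$, under hypotheses that include

$$B\ge0,\quad C\ge0,\quad L\le0,\quad U\le0\tag{1.4}$$

entrywise. The general comparison theorems for the preconditioned AOR method in [8, 11, 13] likewise require nonpositive off-diagonal entries; extensions to H-matrices are cited in [11]. Least squares problems usually have neither property.

We ask how much remains when (1.4) is replaced by positive definiteness. The unpreconditioned method then always converges for small $0\le\gamma\le\omega$, and a basic requirement on a preconditioner is to preserve this. For unit diagonal and large $n$, we classify all sparsity patterns that do so (Theorem 4.2). We also find the exact range of constant parameters for which $\widehat P_1$ does so in every order (Theorem 4.3). The preconditioner $\widehat P_2$ fails. We locate the onset of this failure exactly and show that no choice of real $\omega$ and $\gamma$ postpones it (Theorems 4.4 and 4.5).

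The closest earlier result known to us is due to Ostrowski and Schneider [7]: for a *fixed* matrix $P$, the spectrum of $PH$ lies in the closed right half-plane for all Hermitian positive definite $H$ if and only if $P+P^*$ is positive semidefinite. Here $P$ is built from $H$, so the two cannot be varied independently. The analogous criterion is in fact not necessary, as the second family in Theorem 4.2 shows.

## 2. Preliminaries

We write $\preceq$ and $\prec$ for the semidefinite order on symmetric matrices, $\circ$ for the entrywise product, $\|\cdot\|$ for the spectral norm and $e$ for a vector of ones. A matrix is *positive stable* if all its eigenvalues have positive real part. The first lemma is a form of the Schur product theorem.

**Lemma 2.1** ([3]). *If $N\succeq0$ and $H$ is symmetric, then*
$$\lambda_{\min}(H)\,(N\circ I)\preceq N\circ H\preceq\lambda_{\max}(H)\,(N\circ I).$$

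**Lemma 2.2** ([10]). *The connected simple graphs with largest adjacency eigenvalue at most $2$ are the Dynkin graphs $A_k,D_k,E_6,E_7,E_8$ and the extended Dynkin graphs $\widetilde A_k$ $(k\ge2)$, $\widetilde D_k,\widetilde E_6,\widetilde E_7,\widetilde E_8$.*

Those with at least ten vertices are the paths, the cycles, and the paths forked at one or both ends. Thus a connected simple graph on at least ten vertices is in the list if and only if

$$\text{all degrees are at most 3, and each vertex of degree 3 has two neighbours of degree 1.}\tag{2.1}$$

Two vertices joined by a double edge form the extended Dynkin graph $\widetilde A_1$.

The next two facts are classical.

**Lemma 2.3.** *Let $H\succ0$.*

(a). *If $P+P^T\succ0$, then $PH$ is positive stable.*

(b). *If $0\le\gamma\le\omega$ and $0<\omega<2/\|H\|$, then $\rho(L_{\omega\gamma})<1$.*

**Proof.** (a) If $PHx=zx$ with $x\neq0$, and $u=Hx$, then $u^*Pu=z\,x^*Hx$. Take real parts.

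(b) Put $M=(I+\gamma H^\flat)/\omega$, and let $H_D$ be the block diagonal part of $H$. Then
$$\omega(M+M^T-H)=2I-(\omega-\gamma)H-\gamma H_D\succ0.$$
Hence $H-L_{\omega\gamma}^THL_{\omega\gamma}=(M^{-1}H)^T(M+M^T-H)M^{-1}H\succ0$. □

## 3. Preconditioned GAOR methods

We first recall the preconditioners reviewed in [5] and put them in a common form.

In 2009, Zhou *et al.* [16] placed one of two matrices in the $(2,1)$ block of the identity. The first, $K_1$, has the single corner entry $-l_{q1}/\theta$. The second, $K_2$, has the diagonal entries $-l_{ii}$, $i\le\min(p,q)$. In 2012, Shen *et al.* [9] used the subdiagonal matrix $S_1$ with entries $\beta_ib_{i,i-1}$ in the $(1,1)$ block. In 2014, Zhao *et al.* [15] added $V_1$, with entries $\tau_jc_{j,j-1}$, in the $(2,2)$ block. All these parameters are positive. The superdiagonal matrices $S_2$ and $V_2$, with entries $b_{i,i+1}$ and $c_{j,j+1}$, come from Wang *et al.* [12] and Huang *et al.* [4], and follow the idea of [2]. In 2021, Miao *et al.* [5] combined these pieces into

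$$\widehat P_i=\begin{bmatrix}I_p+S_i&0\\K_i&I_q+V_i\end{bmatrix},\qquad i=1,2.$$

As in [13], each of these preconditioners can be written

$$P=P(H)=I-G\circ H,\tag{3.1}$$

where the *multiplier matrix* $G=(g_{ij})$ is real, has zero diagonal and does not depend on $H$. A multiplier matrix with entries in $\{0,1\}$ is called a *pattern*. We draw an arc $i\to j$ when $g_{ij}\ne0$. The *graph* of $G$ is obtained by forgetting directions, so two opposite arcs give a double edge.

The graph of $\widehat P_1$ is the path $p,\dots,1,n,\dots,p+1$, and the earlier preconditioners reviewed in [5] give disjoint unions of paths. Only $\widehat P_2$ is different. Label the indices of the first block $(i,1)$ and those of the second $(i,2)$. Its arcs are

$$(i,1)\to(i+1,1),\qquad (i,2)\to(i+1,2),\qquad (i,2)\to(i,1),$$

and they form a ladder.

**Definition 3.1.** The method (1.3) *converges for small parameters* if there is $\omega_0>0$ such that $\rho(\widehat L_{\omega\gamma})<1$ whenever $0<\omega\le\omega_0$ and $0\le\gamma\le\omega$. A multiplier matrix, or its preconditioner, is *reliable* if this holds for every $H\in\mathcal C_n$, where $\omega_0$ may depend on $H$.

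**Lemma 3.1.** (a). *The method converges for small parameters if and only if $Z_0=PH$ is positive stable.*

(b). *If $Z_\gamma$ has eigenvalues in both open half-planes $\operatorname{Re}z>0$ and $\operatorname{Re}z<0$, then $\rho(\widehat L_{\omega\gamma})>1$ for all real $\omega\ne0$.*

(c). *If $H$ is a direct sum over a partition of the indices, then $Z_\gamma$ is the direct sum of the matrices (1.3) formed on the parts, with each index keeping its block. A part consisting of one index $i$ with $h_{ii}=1$ contributes the eigenvalue $1$.*

(d). *Reliability does not depend on the block partition. It passes from $G$ to its principal submatrices and to $G^T$.*

**Proof.** The eigenvalues of $\widehat L_{\omega\gamma}$ are $1-\omega z$, where $z$ is an eigenvalue of $Z_\gamma$. This gives (b), and with $\gamma=0$ the necessity in (a). If $Z_0$ is positive stable, then for small $\gamma$ the spectrum of $Z_\gamma$ stays in a compact subset of the open right half-plane, which gives sufficiency. Part (c) follows from (1.3) and (3.1).

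For (d), use (a). A test matrix on a subset of the indices extends by an identity matrix. Replacing $G$ by $G^T$ replaces $PH$ by $P^TH=(HP)^T$, which has the same spectrum. □

## 4. Comparison results

We now compare the convergence of (1.3) with that of the unpreconditioned method given by Lemma 2.3(b). The following lemma reduces the construction of divergent examples to one inequality at a singular matrix.

**Lemma 4.1.** *Let $H_0\succeq0$ have positive diagonal, and let $P_0=P(H_0)$ be nonsingular. Suppose that $v=(v_1,v_2)$, partitioned as in (1.1), satisfies*
$$H_0v=0,\qquad v^TP_0^{-1}v<0.$$
*Let $\Gamma=\{0\}$. If $H_0$ also annihilates $(v_1,0)$, then $\Gamma$ may instead be any bounded subset of $\mathbb R$. Arbitrarily close to $H_0$ there is $H\succ0$, with the same diagonal, such that $Z_\gamma$ has an eigenvalue with negative real part for every $\gamma\in\Gamma$.*

**Proof.** Take $\|v\|=1$ and put
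$$H_\varepsilon=D_\varepsilon\big(H_0+\varepsilon(I-vv^T)+\varepsilon^2vv^T\big)D_\varepsilon,$$
where the positive diagonal matrix $D_\varepsilon$ restores the diagonal of $H_0$. As $\varepsilon\downarrow0$, we have $D_\varepsilon\to I$ and $H_\varepsilon\to H_0$. The middle factor has the eigenvector $v$ with eigenvalue $\varepsilon^2$, and its other eigenvalues are at least $\varepsilon$. Hence $\varepsilon^2H_\varepsilon^{-1}\to vv^T$. Since $Z_\gamma^{-1}=H^{-1}P^{-1}(I+\gamma(PH)^\flat)$, for $H=H_\varepsilon$ we get
$$\varepsilon^2\operatorname{tr}Z_\gamma^{-1}\longrightarrow v^TP_0^{-1}v+\gamma\,v^TP_0^{-1}(P_0H_0)^\flat v$$
uniformly on $\Gamma$. The last term vanishes in both cases. Thus $\operatorname{tr}Z_\gamma^{-1}<0$ on $\Gamma$ for small $\varepsilon$. Finally, $z$ and $1/z$ have real parts of the same sign. □

Firstly, we treat general multiplier matrices.

**Theorem 4.1.** *Let $G$ be a multiplier matrix of order $k$.*

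(a). *If $\lambda_{\max}(G+G^T)\le2$, then $G$ is reliable.*

(b). *If $\lambda_{\max}(G+G^T)>2$, then there is $m$ with the following property. Enlarge $G$ to $G\oplus0_{2m}$ by adding $m$ indices to each block. For every bounded $\Gamma\subset\mathbb R$, there is $H\in\mathcal C_{k+2m}$ such that $Z_\gamma$ has an eigenvalue with negative real part for all $\gamma\in\Gamma$. In particular, $G\oplus0_{2m}$ is not reliable.*

**Proof.** (a) For $H\in\mathcal C_k$, Lemma 2.1 gives
$$P+P^T=(2I-G-G^T)\circ H\succeq2\lambda_{\min}(H)I.$$
Apply Lemmas 2.3(a) and 3.1(a).

(b) Choose $u\in\mathbb R^k$ and $c\in(0,1)$ such that $I-cG$ is nonsingular and $w=(I-cG)u$ satisfies $w^Tu<0$. Let $a_1,\dots,a_k$ be unit vectors whose mutual inner products all equal $c$. For $j=1,2$, write
$$\sum_{i\text{ in block }j}w_ia_i=\sigma_ja^{(j)},\qquad\|a^{(j)}\|=1.$$
Assign the vector $a^{(j)}$ to each of the $m$ new indices of block $j$. Let $H_0$ be the Gram matrix of all $k+2m$ vectors, so that $P_0=(I-cG)\oplus I_{2m}$.

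Let $v$ equal $w$ on the old indices and $-\sigma_j/m$ on the new indices of block $j$. Then $H_0$ annihilates both $(v_1,0)$ and $(0,v_2)$, and
$$v^TP_0^{-1}v=w^Tu+(\sigma_1^2+\sigma_2^2)/m.$$
This is negative for large $m$, and Lemma 4.1 applies. □

For patterns of large order we obtain a complete classification, with no assumption of sparsity or triangularity.

**Theorem 4.2.** *There is an absolute constant $n_0$ such that a pattern $G$ of order $n\ge n_0$ is reliable if and only if one of the following holds.*

(i). *Every component of the graph of $G$ is a Dynkin or extended Dynkin graph.*

(ii). *For some $j$, the nonzero entries of $G$, or those of $G^T$, are all off-diagonal entries of column $j$ together with at most one entry of row $j$.*

*Patterns of both kinds are reliable in every order.*

The full column in (ii) is the elimination step used by Milaszewicz [6].

**Proof.** *Sufficiency.* Case (i) follows from Lemma 2.2 and Theorem 4.1(a); the largest eigenvalue of $\widetilde A_1$ is also $2$.

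In case (ii), we may assume that column $1$ of $G$ is full. Then $(PH)_{ik}=h_{ik}-h_{i1}h_{1k}$ for $i\ne1$, so $PH$ is block upper triangular. One diagonal block is the positive definite Schur complement of $h_{11}$. The other is the positive number $1$ or $1-h_{1i}^2$, for some $i\neq1$. Hence $PH$ is positive stable.

*Necessity.* Let $G$ be reliable. On any set of $k$ vertices we have $\operatorname{tr}PH=k-\sum g_{ij}h_{ij}^2>0$. Letting $H\to ee^T$ shows that

$$\text{any } k\text{ vertices carry at most }k\text{ arcs.}\tag{4.1}$$

If a principal submatrix $G'$ has no directed cycle, then $I-G'$ is nonsingular. Lemma 4.1 with $H_0=ee^T$ shows that

$$v=(I-G')u\ \text{ and }\ e^Tv=0\quad\Longrightarrow\quad u^Tv\ge0.\tag{4.2}$$

*Case 1: some in-degree or out-degree is at least 12.* By transposing and relabelling, assume that $N=\{l:l\to1\}$ has at least 12 elements.

Suppose that some $i\ne1$ is not in $N$. By (4.1), the set $N\cup\{1,i\}$ carries at most two arcs besides the arcs $l\to1$. We can therefore choose ten vertices of $N$ that meet none of these extra arcs. Together with $1$ and $i$, they carry only the ten arcs $l\to1$ and possibly $1\to i$. Put $u_1=2$ and $u_i=1$.

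- If $1\to i$ is absent, put $u_l=1.7$. Then $(v_1,v_i,v_l)=(2,1,-0.3)$ and $u^Tv=-0.1$.
- If $1\to i$ is present, put $u_l=1.8$. Then $(v_1,v_i,v_l)=(1,1,-0.2)$ and $u^Tv=-0.6$.

In both cases $e^Tv=0$, contradicting (4.2). So column $1$ is full, and by (4.1) there is at most one further arc.

Suppose that this arc is $i\to j$ with $i,j\ne1$. Take the vertices $1,i,j$ and two other vertices $l$, with $(u_1,u_i,u_j,u_l)=(2,3,2,1.5)$. Then $(v_1,v_i,v_j,v_l)=(2,-1,0,-0.5)$, so $e^Tv=0$ and $u^Tv=-0.5$. This again contradicts (4.2), and (ii) follows.

*Case 2: all in-degrees and out-degrees are at most 11.* Suppose that some component is not of the form (i). We claim that there is a set $\Omega$ of at most ten vertices whose principal submatrix satisfies
$$\lambda_{\max}(G_\Omega+G_\Omega^T)>2.$$
If the component has a double edge, take its ends and one adjacent vertex; the eigenvalue is at least $\sqrt5$. If the component is simple and has at most ten vertices, take all of it.

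Otherwise (2.1) fails. Either take a vertex and four of its neighbours, or take a vertex of degree 3, its neighbours, and a second neighbour of each of two of them. Extend this connected set of at most six vertices to a connected set $\Omega$ of ten. Condition (2.1) still fails on $\Omega$, so Lemma 2.2 proves the claim.

There are finitely many patterns of order at most ten, so one integer $m$ serves for all of them in Theorem 4.1(b). Put $n_0=230+46m$. Every vertex has at most 22 neighbours. After deleting $\Omega$ and its neighbours, we can therefore greedily choose $2m$ pairwise nonadjacent vertices. Then $G_\Omega\oplus0_{2m}$ is a principal submatrix of $G$ and is not reliable, contrary to Lemma 3.1(d). Hence (i) holds. □

Secondly, we consider $\widehat P_1$. By Theorem 4.1(a), it is reliable whenever all $\beta_i,\tau_j\le1$ and $\theta\ge1$. For constant parameters the exact range is as follows.

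**Theorem 4.3.** *Let $\beta_i=\beta>0$, $\tau_j=\tau>0$ and $\theta>0$. Then $\widehat P_1$ is reliable for all $p,q$ if and only if*
$$\beta\le1,\qquad\tau\le1,\qquad\theta^2\big(1+\sqrt{1-\beta^2}\big)\big(1+\sqrt{1-\tau^2}\big)\ge1.\tag{4.3}$$
*If (4.3) fails and $p,q$ are large enough, then for every bounded $\Gamma\subset\mathbb R$ there is $H\in\mathcal C_n$ with $\rho(\widehat L_{\omega\gamma})>1$ for all $\omega\ne0$ and $\gamma\in\Gamma$.*

**Proof.** In the order of the path, $2I-G-G^T$ is tridiagonal. If $\beta>1$, its first diagonal block has the eigenvalue $2-2\beta\cos\frac{\pi}{p+1}$, which is negative for large $p$. The same applies to $\tau$.

If $\beta,\tau\le1$, eliminate from both ends of the path. The pivots $d_1(\beta)=2$, $d_{i+1}(\beta)=2-\beta^2/d_i(\beta)$ decrease to $1+\sqrt{1-\beta^2}$, and the remaining Schur complement is
$$\begin{bmatrix}d_p(\beta)&-1/\theta\\-1/\theta&d_q(\tau)\end{bmatrix}.$$
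So $2I-G-G^T\succeq0$ for all $p,q$ exactly when (4.3) holds. In that case Theorem 4.1(a) applies.

Otherwise some multiplier matrix $G_0$ of this family has $\lambda_{\max}(G_0+G_0^T)>2$. For large $p,q$, the path contains $G_0$ around the corner entry. It also contains $m$ indices in each block that are adjacent neither to $G_0$ nor to each other. Use Theorem 4.1(b) on these indices and the identity on the remaining ones. Lemma 3.1(b),(c) completes the proof. □

The values $\beta=\tau=\theta=0.5$ used in the experiment of [5] violate (4.3).

Finally, we turn to $\widehat P_2$. By (4.1), it is not reliable once $p,q\ge3$, since three consecutive rungs span six vertices and seven arcs. We determine where the failure begins. For angles $\xi_+>\xi_-\ge0$, put

$$r=\frac{\sin\xi_++\sin\xi_-}{\xi_++\xi_-},\qquad s=\frac{\xi_+-\xi_-}{\xi_++\xi_-}.\tag{4.4}$$

For $0\le t\le1$, let $\xi_\pm(t)=\arccos\frac{t\mp1}{2}$. With these angles, the function
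$$F(t)=(\xi_++\xi_-)(2r+s-2)=2\sin\xi_++2\sin\xi_--\xi_+-3\xi_-$$
satisfies $F'=(t-2)(\xi_+'+\xi_-')>0$ on $(0,1)$. Also $F(0)=2\sqrt3-5\pi/3<0$ and $F(1)=2-\pi/2>0$. Hence $F$ has a unique zero $t_*\approx0.878$. Define

$$\Lambda_*=\frac{2\pi}{\xi_+(t_*)+\xi_-(t_*)}\approx3.17,\qquad\Lambda_0=\frac{12\pi}{\pi+6\sqrt3}\approx2.79.$$

**Theorem 4.4.** *For all $p,q$, the GAOR method preconditioned by $\widehat P_2$ converges for small parameters under each of the following conditions:*

(a). *$H\in\mathcal C_n$ and $\|H\|\le\Lambda_*$;*

(b). *$H\in\mathcal C_n$ and $|h_{ij}|\le2/3$ for all $i\ne j$;*

(c). *$H\succ0$, with arbitrary diagonal, and $\|H\|\le\Lambda_0$.*

**Proof.** Let $E=G+G^T$. Since $P+P^T=2I-E\circ H$, it suffices to show that $E\circ H\prec2I$.

The graph of $E$ is connected, has degrees at most 3 and is not 3-regular. Thus $\rho(E)<3$, and under (b) we get $\|E\circ H\|\le\frac23\rho(E)<2$.

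For (a) and (c), note that $E$ is a principal submatrix of the adjacency operator $E_\infty$ of the infinite ladder $\mathbb Z\times\{1,2\}$. Take Fourier transforms of the sum and the difference of the two rails. This turns $E_\infty$ into multiplication by $2\cos\xi+1$ and $2\cos\xi-1$ on $[-\pi,\pi]$.

Let $N$ and $N'$ be the corresponding principal submatrices of the positive and negative parts of $E_\infty-tI$. Then $E=tI+N-N'$, both $N$ and $N'$ are positive semidefinite, and $N'$ has positive diagonal. Every diagonal entry of $N$ equals
$$g(t)=\frac1{2\pi}\sum_\pm\int_0^{\xi_\pm(t)}(2\cos\xi\pm1-t)\,d\xi=\frac{\xi_++\xi_-}{2\pi}\,(2r+s-t).$$
Lemma 2.1 gives
$$E\circ H\prec t\,(I\circ H)+g(t)\|H\|\,I.$$
For (a), take $t=t_*$, where $g(t_*)=(2-t_*)/\Lambda_*$. For (c), take $t=0$, where $g(0)=2/\Lambda_0$. □

We have $4/\Lambda_0=\frac13+\frac{2\sqrt3}{\pi}$. This is the Lebesgue constant that governs tridiagonal truncation, and the estimate for $t=0$ is a form of that known bound; see Bhatia [1]. Failure of $P+P^T\succ0$ does not by itself imply divergence, even for $\gamma=0$. Nevertheless, all three constants are exact, even if $\omega$ and $\gamma$ are chosen freely for each matrix.

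**Theorem 4.5.** *Let $\eta>0$, and let $p,q$ be sufficiently large in terms of $\eta$. Consider the three classes*

(a). *$H\in\mathcal C_n$ with $\|H\|<\Lambda_*+\eta$;*

(b). *$H\in\mathcal C_n$ with $|h_{ij}|<2/3+\eta$ for all $i\ne j$;*

(c). *$H\succ0$ with $\|H\|<\Lambda_0+\eta$.*

*Each class contains a nonempty relatively open set of matrices for which the preconditioner $\widehat P_2$ gives*
$$\rho(\widehat L_{\omega\gamma})>1\qquad\text{for all real }\omega\ne0\text{ and all real }\gamma.$$

**Proof.** *Step 1: a singular matrix on $k$ rungs.* Fix $0<\xi_-<\xi_+<\pi$ and $d>0$ such that the numbers (4.4) satisfy

$$dr<1,\qquad d(2r+s)>2.\tag{4.5}$$

Let $\Pi_\pm$ be the real circulant orthogonal projector of order $k$ onto the Fourier modes with frequencies $\xi\in(2\pi/k)\mathbb Z$, $0<|\xi|<\xi_\pm$. Let $H_0$ be the multiple of the projector
$$\frac12\begin{bmatrix}\Pi_++\Pi_-&\Pi_+-\Pi_-\\\Pi_+-\Pi_-&\Pi_++\Pi_-\end{bmatrix}$$
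whose diagonal entries equal $d$. Since the frequency $0$ is omitted, $H_0$ annihilates $(e,0)$ and $(0,e)$.

The entry of $\Pi_\pm$ at cyclic distance $j\le k/2$ is $k^{-1}\sum_\xi\cos j\xi$. For fixed $j$ it tends to $\sin(j\xi_\pm)/(\pi j)$, read as $\xi_\pm/\pi$ when $j=0$. For $j\ge1$, the Dirichlet kernel formula bounds its modulus by $1/k+1/(2j)$, so the convergence is uniform in $j$. Thus, as $k\to\infty$,

$$\|H_0\|\to\frac{2\pi d}{\xi_++\xi_-},\qquad\text{and the entries of }H_0\text{ tend uniformly to }\ d\,\frac{\sin j\xi_+\pm\sin j\xi_-}{j(\xi_++\xi_-)}.\tag{4.6}$$

The plus sign applies within a block and the minus sign between blocks. In particular, the entries $r_k$ on the rails tend to $dr$, and the entries $s_k$ on the rungs tend to $ds$.

Let $J$ be the $k\times k$ matrix with ones on the superdiagonal, and put $T=I-r_kJ$. Then
$$P_0=\begin{bmatrix}T&0\\-s_kI&T\end{bmatrix},\qquad P_0^{-1}=\begin{bmatrix}T^{-1}&0\\s_kT^{-2}&T^{-1}\end{bmatrix}.$$
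Since $0<dr<1$, the Neumann series gives $e^TT^{-i}e/k\to(1-dr)^{-i}$ for $i=1,2$. For $v=(e,-e)$ it follows that
$$\frac{v^TP_0^{-1}v}{k}\longrightarrow\frac{2-d(2r+s)}{(1-dr)^2}<0.$$
For large $k$, Lemma 4.1 now gives $H_1\succ0$, with diagonal $d$ and arbitrarily close to $H_0$, whose matrix $Z_\gamma$ has an eigenvalue with negative real part for every $\gamma\in[-176,8]$.

*Step 2: choice of the angles.* For (a), take $d=1$ and $\xi_\pm=\xi_\pm(t)$ with $t$ slightly larger than $t_*$. Then $r<1$ and $F(t)>0$, which is (4.5).

For (b), take $d=1$, $\xi_+=5x$ and $\xi_-=x$, so that $s=2/3$. We have $r>2/3$ at $x=0.3$ and $r<2/3$ at $x=0.35$. Choose $x$ between these values with $r$ slightly larger than $2/3$. Then (4.5) holds, and every off-diagonal limit in (4.6) other than $r$ and $s$ has modulus at most $1/(6x)\le5/9$.

For (c), take $\xi_+=2\pi/3$, $\xi_-=\pi/3$ and $d$ slightly larger than $\Lambda_0/2$. Here $2r+s=4/\Lambda_0$ and $dr<0.8$, so (4.5) holds.

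By (4.6), in each case we can fix $k$ and $H_1$ so that $H_1$ satisfies the required strict bound.

*Step 3: the remaining parameters.* Let $p,q\ge k+3$, and place $H_1$ on the first $k$ rungs. Place
$$H_2=\begin{bmatrix}1&\frac12\\\frac12&1\end{bmatrix}\ \text{ on }(k+2,1),\,(k+3,2),\qquad H_3=\begin{bmatrix}1&\frac12&\frac12\\\frac12&1&\frac18\\\frac12&\frac18&1\end{bmatrix}\ \text{ on }(k+1,1),\,(k+3,1),\,(k+1,2).$$
Both matrices are positive definite and have norm at most $2$. Let $H$ be the direct sum of $H_1,H_2,H_3$ and the identity on the remaining indices, which include $(k+2,2)$. Then $H$ lies in the required class.

The indices of $H_2$ carry no arc. Those of $H_3$ carry one, and preconditioning changes the last row of $H_3$ to $(0,-\frac18,\frac34)$. The corresponding summands of $Z_\gamma$ have traces

$$2-\frac\gamma4\qquad\text{and}\qquad\frac{11}4+\frac\gamma{64}.\tag{4.7}$$

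These are negative for $\gamma>8$ and $\gamma<-176$, respectively. So for every real $\gamma$, the matrix $Z_\gamma$ has an eigenvalue with negative real part. It also has the eigenvalue $1$, and Lemma 3.1(b) gives divergence.

For openness, write $Z_\gamma=Z_0-\gamma Y$. By (4.7), $Y$ also has eigenvalues in both open half-planes. Hence $aZ_0+bY$ has this property for all $(a,b)$ on the unit circle. By compactness, the property persists under small perturbations of $H$. □

For small $\eta$, the matrices in (a) and (c) have norm less than $3.2$. By Lemma 2.3(b), the unpreconditioned method converges on them for all $0\le\gamma\le\omega\le0.625$ with $\omega>0$.

Theorems 4.1–4.5 separate the two preconditioners of [5]. The block diagonal part of $\widehat P_2$ is reliable, and so is the preconditioner with $K_2$ alone. Their combination is not when $p,q\ge3$. In contrast, $\widehat P_1$ remains reliable throughout the range (4.3).

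## 5. Numerical example

The following example shows divergence for all parameters at a small order, and can be checked by hand.

**Example 5.1.** Let $p=q=11$ and $c=0.99$. Let $\Omega_1$ consist of the eight indices of the first four rungs, and let
$$\Omega_2=\{(5,1),(7,1),(9,1),(11,1),(6,2),(8,2),(10,2)\}.$$
Put $h_{ii}=1$. For $i\ne j$, put $h_{ij}=c$ if both indices lie in $\Omega_1$ or both lie in $\Omega_2$, and $h_{ij}=0$ otherwise. The eigenvalues of $H$ are $0.01$, $1$, $6.94$ and $7.93$. By Lemma 2.3(b), the GAOR method converges for $0\le\gamma\le\omega\le0.25$ with $\omega>0$.

Now use $\widehat P_2$. On each summand,
$$\operatorname{tr}Z_\gamma=\operatorname{tr}PH-\gamma\operatorname{tr}\widehat L\widehat U,$$
where $\widehat L$ and $\widehat U$ are the $(2,1)$ and $(1,2)$ blocks of $PH$. On $\Omega_1$, with $T=I_4-cJ$, we have
$$\widehat U=cTee^T,\qquad\widehat L=c(T-cI)ee^T-c(1-c)I.$$
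The set $\Omega_2$ carries no arc. Table 1 gives the resulting traces, with exact decimals.

**Table 1.** Traces of the summands of $Z_\gamma$

| Indices | Trace | Value at $c=0.99$ | Sign |
|---|---|---|---|
| $\Omega_1$ | $8-10c^2+3\gamma c^2(4-3c)(2c-1)$ | $-1.801+2.96793882\gamma$ | negative for $\gamma\le0.6$ |
| $\Omega_2$ | $7-12\gamma c^2$ | $7-11.7612\gamma$ | negative for $\gamma\ge0.6$ |
| any other index | $1$ | $1$ | positive |

By Lemma 3.1, the preconditioned method diverges for every real $\omega\ne0$ and every real $\gamma$.

## 6. Conclusions

The sign conditions in the comparison theorem for $\widehat P_2$ cannot be replaced by positive definiteness, since even convergence can be lost for all relaxation parameters. For unit diagonal, the exact limits valid in every order are $\|H\|\le\Lambda_*$ and $|h_{ij}|\le2/3$. In large orders, the only reliable patterns are the disjoint unions of Dynkin and extended Dynkin graphs and the elimination patterns of Theorem 4.2(ii).

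The positive results assert convergence for small parameters, and not a gain in speed. We have not determined the least value of $n_0$, or whether further reliable patterns exist below it.
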